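\documentclass[twocolumn,aps,prx,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage{algpseudocode}
\usepackage{algorithm}
\newcommand{\Eq}[1]{Eq.~(\ref{#1})}

\begin{document}

\title{A counting proof of the equivalence between restricted Boltzmann machines and tensor network states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Restricted Boltzmann machines (RBM) and matrix product states (MPS) are two standard descriptions of many-body wavefunctions. Chen, Cheng, Xie, Wang and Xiang found that an RBM can be rewritten as an MPS in which each bond carries a smallest set of units separating the left of the chain from the right. They obtain the MPS by a sweep in which each separator depends on the previous ones. We prove this theorem with one formula and one double count. Choose a smallest separator for each cut independently, and put a Boltzmann factor on site $k$ if it lies to the right of exactly $k-1$ of them. All bonds are then minimal at once. The proof gives the tensors explicitly and uses no induction, matrix decomposition or uncrossing of cuts. We also show that the resulting entanglement bound is attained for every architecture, and we prove the converse criterion for a tensor network state to be an RBM of given architecture.
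\end{abstract}
\maketitle

\section{Introduction}

Neural networks and tensor networks both describe functions of many variables with few parameters. The former grew up in machine learning and the latter in quantum many-body physics. An exact translation between them is useful because the limitations of a tensor network can be read from its bond dimensions, while those of a neural network are harder to see.

The restricted Boltzmann machine (RBM) is a natural place to look for such a translation. It has visible bits $v_1,\dots,v_n$ and hidden bits $h_1,\dots,h_{n_h}$, together called units. Its architecture is a bipartite graph $G$ joining visible units to hidden ones, and its wavefunction is
\begin{align}
\Psi_\mathrm{RBM}(v)&=\sum_h e^{\sum_i a_iv_i+\sum_j b_jh_j+\sum_{i,j}v_iW_{ij}h_j}\nonumber\\
&=e^{\sum_i a_iv_i}\prod_j\Bigl(1+e^{b_j+\sum_i v_iW_{ij}}\Bigr).
\label{eq:RBM}
\end{align}
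The parameters are complex, and $W_{ij}=0$ unless $v_ih_j$ is an edge of $G$. The basic tensor network state (TNS) is the matrix product state (MPS),
\begin{equation}
\Psi_\mathrm{MPS}(v)=A^{(1)}[v_1]\,A^{(2)}[v_2]\cdots A^{(n)}[v_n].
\label{eq:MPS}
\end{equation}
Here $A^{(k)}[v_k]$ is a $D_{k-1}\times D_k$ matrix and $D_0=D_n=1$.

Carleo and Troyer~\cite{Carleo} introduced \Eq{eq:RBM} as a variational quantum state. Chen {\it et al.}~\cite{Chen} worked out its relation to TNS in both directions. Deng {\it et al.}~\cite{Deng} proved an area law for short-range RBMs. Glasser {\it et al.}~\cite{Glasser} and Clark~\cite{Clark} treated each hidden unit as an MPS of bond dimension two, which gives $D_k\le 2^{n_h}$. Li {\it et al.}~\cite{Li} arranged an RBM as a two-dimensional tensor network. Recently, Caro {\it et al.}~\cite{Caro} turned general TNS into MPS by rerouting edges along the chain.

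Which bond dimensions does an RBM really need, and which states have an RBM of given architecture? To state the answers of Ref.~\cite{Chen}, divide the visible units into two parts $X$ and $Y$. A \emph{separator} is a set of units, visible or hidden, that meets every path from $X$ to $Y$ in $G$, endpoints included. Let $\kappa(X)$ be the smallest size of a separator. By \emph{cut} $k$ we mean the division with $X=X_k=\{v_1,\dots,v_k\}$, where $1\le k<n$, and we write $\kappa_k=\kappa(X_k)$. Finally, let $N_j$ be the set of neighbors of $h_j$.

\medskip
\noindent\textbf{Theorem.}
{\it (I) Every RBM equals an MPS whose $k$th bond is indexed by the configurations of a smallest separator of cut $k$. Thus
\begin{equation}
D_k=2^{\kappa_k}\quad\text{for all }k.
\label{eq:D}
\end{equation}
The separators and each tensor entry can be computed with a number of operations polynomial in the size of $G$. For a nonzero RBM state, the entanglement entropy of any region obeys $S(X)\le\kappa(X)\ln2$.

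(II) Suppose $G$ has no isolated units.\footnote{An isolated unit only contributes a separate factor $e^{a_iv_i}$ or $1+e^{b_j}$.} A TNS $\Psi$ is a nonzero multiple of an RBM on $G$ if and only if
\begin{equation}
\Psi(v)=\prod_j T^{(j)}(v_{N_j}),
\label{eq:factor}
\end{equation}
where each $T^{(j)}$ is a sum of two product tensors, neither of which has a zero entry.}
\medskip

The substance lies in part (I). A single cut is easy, since fixing the units of a separator splits the wavefunction into a product. The difficulty is that smallest separators of different cuts may cross, and then they do not fit into one MPS. Reference~\cite{Chen} avoids crossings by sweeping along the chain and finding each separator in the graph left over from the previous step. Alternatively, one can discard the separators and apply successive singular value decompositions~\cite{Vidal,Oseledets}, but this proves only that some MPS with $D_k\le2^{\kappa_k}$ exists.

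In this paper we let the separators cross, and simply count how many of them lie to the left of each Boltzmann factor. The device comes from the theory of cuts. It is a form of the level-set inequality for submodular functions~\cite{Lovasz}, and an elementary case of the proof by contraction of Bao {\it et al.}~\cite{Bao,BaoHyper}. The link between minimum cuts and placements on a line appears in the work of Picard and Ratliff~\cite{Picard}. Our contribution is to observe that this count can replace the whole RBM-to-MPS algorithm. None of these results is assumed below.

Section~\ref{sec:forward} proves part (I) and shows that it is sharp. Section~\ref{sec:converse} proves part (II) and explains how its wording corrects that of Ref.~\cite{Chen}. Section~\ref{sec:example} works through an example with crossing separators, and Sec.~\ref{sec:discussion} compares the proof with earlier ones. The Appendix covers general Boltzmann machines and other lattices.

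\section{MPS representation of an RBM}
\label{sec:forward}

We first note that any way of distributing the Boltzmann factors over the sites gives an MPS. We then choose the distribution.

Denote the physical indices by $s_i$, so that all units can be summed over:
\begin{equation}
\Psi_\mathrm{RBM}(s)=\sum_{v,h}\prod_f f .
\label{eq:sum}
\end{equation}
There is one factor $f$ for each visible unit, hidden unit and edge of $G$, namely
\begin{equation}
p_i=e^{a_iv_i}\delta_{v_is_i},\qquad e^{b_jh_j},\qquad e^{v_iW_{ij}h_j}.
\end{equation}
We say that a factor \emph{contains} the one or two units appearing in its formula.

\subsection{Mapping from a placement of the factors}
\label{sec:placement}

A \emph{placement} assigns a site $t(f)\in\{1,\dots,n\}$ to each factor, with $t(p_i)=i$. Let $\ell(u)$ and $r(u)$ be the first and last sites holding a factor that contains the unit $u$. The units present on site $k$ and on bond $k$ are
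\begin{align}
U_k&=\{u:\ell(u)\le k\le r(u)\},\\
B_k&=\{u:\ell(u)\le k< r(u)\}.
\end{align}
Note that $B_0$ and $B_n$ are empty. For configurations $\alpha$ of $B_{k-1}$ and $\beta$ of $B_k$, define
\begin{equation}
A^{(k)}_{\alpha\beta}[s_k]=\sum_{x}\ \prod_{f:\,t(f)=k}f(x),
\label{eq:A}
\end{equation}
where $x$ runs over the configurations of $U_k$ that agree with both $\alpha$ and $\beta$.

In the product of these matrices, $u$ has one copy on each of the consecutive sites $\ell(u),\dots,r(u)$, and the bond indices force the copies to agree. Hence each unit is summed once and each factor appears once. The product is therefore \Eq{eq:sum}.

Moreover, $B_k$ is a separator of cut $k$. Given a path from $v_i$ to $v_{i'}$ with $i\le k<i'$, list $p_i$, then the edge factors along the path, then $p_{i'}$. The list begins with $t\le k$ and ends with $t>k$, so two consecutive factors lie on opposite sides of bond $k$. They share a unit of the path, and this unit is in $B_k$. Thus every placement satisfies
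\begin{equation}
|B_k|\ge\kappa_k\quad\text{for all }k.
\label{eq:lower}
\end{equation}

\subsection{Optimal mapping by counting}
\label{sec:count}

For each cut $c$ choose any smallest separator $Z_c$. Let $L_c$ be the set of units that can be reached from $X_c\setminus Z_c$ by paths avoiding $Z_c$, including paths of length zero. Call a factor \emph{left} at $c$ if it is one of $p_1,\dots,p_c$ or contains a unit of $L_c$. Otherwise call it \emph{right}. Now set
\begin{equation}
\boxed{\,t(f)=1+\#\{c: f\text{ is right at }c\}.\,}
\label{eq:rule}
\end{equation}
Since $Z_c$ is a separator, $L_c$ contains no $v_i$ with $i>c$. So $p_i$ is right exactly at the cuts $c<i$. Hence $t(p_i)=i$, and $t$ is a placement.

All units of a left factor lie in $L_c\cup Z_c$, and no unit of a right factor lies in $L_c$. Two factors containing $u$ are therefore on the same side at $c$ unless $u\in Z_c$. By \Eq{eq:rule},
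\begin{equation}
r(u)-\ell(u)\le\#\{c:u\in Z_c\}.
\label{eq:span}
\end{equation}
The left-hand side is the number of bonds that carry $u$. Summing over $u$ gives
\begin{equation}
\sum_k|B_k|\le\sum_c|Z_c|=\sum_k\kappa_k .
\label{eq:upper}
\end{equation}
Together with \Eq{eq:lower}, this forces $|B_k|=\kappa_k$ for every $k$. Each bond is thus a smallest separator, and \Eq{eq:D} is proved.

\begin{algorithm}[H]
\caption{From an RBM to an MPS by counting.}
\label{alg}
\begin{algorithmic}[1]
\State Find a smallest separator for each cut, independently.
\State Place the factors by \Eq{eq:rule}.
\State Return the tensors of \Eq{eq:A}.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} collects the steps. A smallest vertex separator between two sets is found in polynomial time by the standard maximum-flow method~\cite{Ford}. In \Eq{eq:A}, the bond indices fix all units except those with $\ell(u)=r(u)=k$. The only visible unit that can be of this kind is $v_k$, which is fixed by $p_k$. Hidden units are never adjacent, so the remaining sum is a product of two-term sums. An entry therefore costs a number of operations linear in the size of $G$.

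\subsection{Implications for entanglement}

Given a region $X$, number its units first. The MPS then writes the matrix $\Psi_\mathrm{RBM}(v_X,v_Y)$ as a product of two matrices with inner dimension $2^{\kappa(X)}$. The normalized reduced density matrix $\rho_X$ has at most this rank, so
\begin{equation}
S(X)=-\mathrm{Tr}\,\rho_X\ln\rho_X\le\kappa(X)\ln2 .
\label{eq:S}
\end{equation}
This completes the proof of part (I).

The familiar bounds follow by exhibiting separators. The hidden layer is one, so $\kappa(X)\le n_h$. Another consists of one endpoint from each edge of an edge cut between $X$ and $Y$. A third is the set of units in $X$ that share a hidden neighbor with $Y$, and likewise with $X$ and $Y$ exchanged. For short-range connections, this last choice gives the area law~\cite{Chen,Deng}.

Although the theorem does not require it, one can check that \Eq{eq:S} is sharp for every $G$ and $X$. We use the disjoint-path argument of Cui {\it et al.}~\cite{Cui}; see Ref.~\cite{Levine} for networks with copy tensors and Ref.~\cite{Montufar} for fully connected RBMs. Menger's theorem~\cite{Menger} states that $G$ contains $\kappa(X)$ vertex-disjoint paths from $X$ to $Y$. Each path has a segment consisting of a unit $x_m\in X$, a hidden unit and a unit $y_m\in Y$. Set $W=\mathrm{i}\pi$ on the edges of one such segment per path, and set all other parameters to zero. Since $1+(-1)^{x+y}=2\delta_{xy}$,
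\begin{equation}
\Psi_\mathrm{RBM}=2^{n_h}\prod_{m=1}^{\kappa(X)}\delta_{x_my_m}.
\end{equation}
This is $\kappa(X)$ Bell pairs times a product state, and it attains \Eq{eq:S}.

In particular, some minor of order $2^{\kappa(X)}$ is a nonzero entire function of the parameters. It vanishes only on a set of measure zero, whether the parameters range over the real or the complex numbers. So for almost every RBM on $G$, no MPS of the form (\ref{eq:MPS}) improves on \Eq{eq:D} at any bond.

\section{RBM representation of a TNS: necessary and sufficient condition}
\label{sec:converse}

We turn to part (II). The argument here is the computation of Ref.~\cite{Chen} in shorter notation. The view of an RBM as an entrywise product of rank-two tensors appears earlier in the work of Cueto, Morton and Sturmfels~\cite{Cueto}.

A function of one bit with no zeros has the form $e^{\alpha+\beta v_i}$. Hence the product tensors with no zero entries are exactly the functions $e^{\lambda}$ with $\lambda$ affine. Condition (\ref{eq:factor}) thus says that
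\begin{equation}
\Psi=\prod_j\bigl(e^{\lambda_j}+e^{\mu_j}\bigr)
=e^{\sum_j\lambda_j}\prod_j\bigl(1+e^{\mu_j-\lambda_j}\bigr)
\end{equation}
for some affine functions $\lambda_j,\mu_j$ of $v_{N_j}$. The right-hand side is $e^{\gamma}\Psi_\mathrm{RBM}$, with parameters read from
\begin{align}
\textstyle\sum_j\lambda_j&=\gamma+\textstyle\sum_i a_iv_i,\label{eq:par1}\\
\mu_j-\lambda_j&=b_j+\textstyle\sum_i v_iW_{ij}.\label{eq:par2}
\end{align}
Conversely, let $\gamma$ and the RBM be given. The sets $N_j$ cover the visible units, so \Eq{eq:par1} can be solved for the $\lambda_j$. Then \Eq{eq:par2} defines the $\mu_j$. This proves part (II).

Our wording differs from that of Ref.~\cite{Chen} in two respects. First, that paper asks for the factorization and the two-term decompositions to be unique. Only their joint existence can be required, since for $n_h\ge2$ one can always double $T^{(1)}$ and halve $T^{(2)}$.

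Second, the absence of zero entries, which is implicit in the logarithms taken there, cannot be dropped. For example, $|000\rangle+|111\rangle$ is a sum of two product tensors but is not an RBM with one hidden unit. Indeed, if $1+e^{b+\sum_iv_iW_i}$ vanishes at $100$, $010$ and $110$, then $e^{W_1}=e^{W_2}=1$ and $e^b=-1$, so it also vanishes at $000$. The sums $T^{(j)}$ themselves may have zeros, as they do for the toric code.

\section{Example: an RBM with crossing separators}
\label{sec:example}

Consider the six-site architecture used in Ref.~\cite{Chen},
\begin{align*}
N_1&=\{v_1,v_2,v_3,v_4\}, & N_2&=\{v_2,v_3,v_4\},\\
N_3&=\{v_3,v_4,v_5\}, & N_4&=\{v_4,v_5,v_6\}.
\end{align*}
Table~\ref{tab} lists one smallest separator for each cut. The choices are deliberately inconsistent: the factors containing $h_3$ are left at cut 3 but right at cut 4.

\begin{table}[h]
\begin{tabular}{cccc}
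\toprule
$c$ & $Z_c$ & hidden units in $L_c$ & $B_c$\\
\midrule
1 & $v_1$ & none & $v_1$\\
2 & $v_1,v_2$ & none & $v_1,v_2$\\
3 & $v_4,v_5$ & $h_1,h_2,h_3$ & $v_3,v_4$\\
4 & $v_3,v_4$ & $h_1,h_2$ & $v_4,v_5$\\
5 & $v_6$ & all & $v_6$\\
\bottomrule
\end{tabular}
\caption{The chosen separators $Z_c$ and the bonds $B_c$ produced by \Eq{eq:rule}.}
\label{tab}
\end{table}

The factors containing $h_1$ or $h_2$ are right at two cuts, so they go to site 3. Those containing $h_3$ are right at three cuts and go to site 4, and those containing $h_4$ go to site 5. In effect, the count has exchanged the two crossing separators. The bond dimensions are $2,4,4,4,2$, as in Ref.~\cite{Chen}. For instance, the third tensor has row index $(v_1,v_2)$, column index $(v_3,v_4)$ and entries
\begin{equation}
\delta_{v_3s_3}\,e^{a_3v_3}\prod_{j=1,2}\Bigl(1+e^{b_j+\sum_iv_iW_{ij}}\Bigr).
\end{equation}

\section{Discussion and outlook}
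\label{sec:discussion}

The optimal mapping rests on two inequalities. No bond is smaller than a smallest separator, by \Eq{eq:lower}, and the bonds are no larger than the chosen separators in total, by \Eq{eq:upper}. We compare this with the other routes known to us.

Algorithm~2 of Ref.~\cite{Chen} keeps track of the unused edges, the unsummed hidden units and the previous bond, and it is explained there through an example. A full verification needs an invariant for this bookkeeping. It also needs an argument that an early choice never enlarges a later bond. The usual tool for the latter is the nesting of minimum cuts (see, e.g., Ref.~\cite{BaoGap}). With \Eq{eq:rule} there is nothing to update and no nesting lemma to prove.

The linear-algebra route bounds the rank at each cut and then invokes the theorem that one MPS attains all these ranks~\cite{Vidal,Oseledets}. If that theorem is taken for granted, this is a very short proof of the existence statement. The work is then in the cited induction over matrix decompositions, and the conclusion is weaker than part (I). Its bonds are not sets of units, and its tensors are computed from all $2^n$ amplitudes or from another MPS, whose bonds may be exponentially larger.

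The constructions of Refs.~\cite{Glasser,Clark,Li,Caro} are explicit, and Sec.~\ref{sec:placement} uses the same standard step of carrying an index along the chain. Their bonds count hidden units or crossing edges, however, and can exceed $2^{\kappa_k}$. The count in Sec.~\ref{sec:count} is all that must be added to reach the optimum.

Since the tensors involve only sums and products of Boltzmann factors, an RBM with real parameters gives an MPS with nonnegative entries. The placement depends only on $G$, so it can be kept fixed while the parameters are trained. In the converse direction, part (II), like the criterion of Ref.~\cite{Chen}, is a characterization and not an efficient test. It would be useful to know which architectures admit such a test.

\appendix
\section{General Boltzmann machines and other lattices}

Reference~\cite{Chen} notes that its mapping extends to general undirected graphical models, and so does ours. Let each unit $u$ take $d_u$ values, and let $\Psi$ be a sum over hidden units of a product of arbitrary factors, with every unit contained in some factor. Include the factors $p_i=\delta_{v_is_i}$, and join two units in $G$ when some factor contains both. This covers deep and unrestricted Boltzmann machines.

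Measure a set of units by $\sum_u\ln d_u$ in place of its size. Section~\ref{sec:placement} is unchanged, provided one lists, for each edge of the path, a factor containing both endpoints. The units of any factor are mutually adjacent, so those of a left factor still lie in $L_c\cup Z_c$, and \Eq{eq:span} holds. Multiplying it by $\ln d_u$ and summing over $u$ gives
\begin{equation}
D_k=\min_{Z}\prod_{u\in Z}d_u\quad\text{for all }k,
\end{equation}
where $Z$ runs over the separators of cut $k$. Only the cost of evaluating an entry relied on the RBM structure.

To obtain a projected entangled pair state, place the factors on the sites of a connected lattice, with $p_i$ on site $i$. For each unit choose a tree in the lattice that reaches all sites holding its factors, and let each lattice bond carry the units whose trees use it. Define the tensors as in \Eq{eq:A}. The copies of a unit agree because its tree is connected, so the contraction is again \Eq{eq:sum}. No minimality of the bonds is claimed in this case.

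\end{document}
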